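\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\pagestyle{plain}

\title{Private Contiguous-Block Retrieval\\ with Arbitrary Subpacketization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Private Contiguous-Block Retrieval (PCBR), a user downloads $D$ consecutive messages out of $K$ from $N$ non-colluding replicated servers, none of which may learn the position of the block.
Let $g=\lceil K/D\rceil$ and $M=K-D(g-1)$.
Issa and Heidarzadeh found the optimal rate $R$, achieved it with $N^g$ subpackets per message, and gave a lower bound $L_*$ on the subpacketization level that can be as small as $1$.
We study balanced $\{0,1\}$-linear schemes, with fixed answer length, at every subpacketization level $L$.
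For all parameters, we determine the minimum answer length to within $\lceil(2g-1)/(N-1)\rceil$ symbols.
When $ML\geq(3g)^6N^{g+2}$, we prove that it is exactly $\lceil DL/(NR)\rceil$, over every field.
Hence $L_*$ is the minimum subpacketization level for rate $R$ whenever $ML_*$ meets this threshold.
In particular, if $K=gD$ and $D$ is a large enough multiple of $N^g$, the optimal rate needs no subpacketization.
The supports of our queries are random, and we show that linear schemes with a fixed query structure need $L\geq N^{g-1}$ to reach rate $R$.
\end{abstract}

\section{Introduction}
This paper concerns the \emph{Private Contiguous-Block Retrieval (PCBR)} problem of Issa and Heidarzadeh~\cite{PCBR}.
Each of $N$ non-colluding servers holds the same $K$ messages.
A user needs $D$ messages with consecutive indices, such as a stretch of a video, and no server may learn where the stretch begins.

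Write $g=\lceil K/D\rceil$ and $M=K-D(g-1)$.
The optimal retrieval rate $R$ was determined in~\cite{PCBR}.
It is achieved there by a balanced $\{0,1\}$-linear scheme that cuts every message into $N^g$ subpackets.
The same work observes that a server returns a whole number of symbols, which gives a lower bound $L_*$ on the subpacketization level.
The two bounds agree only if $\gcd(N,M)=1$, and their ratio can be as large as $N^g$.
This leaves open which bound is the truth, and what rate is possible with fewer than $N^g$ subpackets.
Tightness of the same integrality bound is also posed as an open question for general demand families in~\cite[Remark~5]{PSSR}.

For single-message Private Information Retrieval (PIR)~\cite{CGKS,SJ}, Sun and Jafar found the optimal total download at every message length~\cite{SJlength}.
Subpacketization can be reduced much further if answer lengths are random and only their mean is charged; see~\cite{TSC} for PIR and~\cite{WHS22,WHS25} for multi-message PIR (MPIR) with particular values of $N$.
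Padding such answers to a fixed length lowers the rate.
The MPIR scheme of~\cite{BU} has fixed answer length and achieves $R$ when $D\mid K$, but it uses at least $N^{K-D+1}/D$ subpackets~\cite{H26}.

If blocks could start only at multiples of $D$, the messages of a block could play the role of subpackets of one long message.
The difficulty in PCBR is that the ends of the block may cut through any such grouping, while a rate-optimal scheme cannot waste a single symbol.

We overcome this difficulty when $ML\geq(3g)^6N^{g+2}$, where $L$ is the subpacketization level, and obtain the exact optimal rate for each such $L$.
For fixed $N$ and $g$, this shows that $L_*$ is tight for all but finitely many values of $M$.
For all parameters, we determine the answer length up to an additive term that depends only on $N$ and $g$, and we lower the bound $N^g$ in every case that~\cite{PCBR} leaves open.
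We also prove that linear schemes with a fixed query structure, including those constructed in~\cite{PCBR,PSSR}, cannot reach rate $R$ with fewer than $N^{g-1}$ subpackets.

\section{Problem Setup}
We write $[i:j]=\{i,\dots,j\}$.
Let $N\geq2$ and $2\leq D<K$, and fix any finite field $\mathbb{F}_q$.
The messages $\mathrm{X}_1,\dots,\mathrm{X}_K$ are independent and uniform on $\mathbb{F}_q^L$.
Their coordinates are called \emph{symbols} or subpackets, and $L$ is the \emph{subpacketization level}.
The demand is one of the sets $\mathrm{W}_j=[j:j+D-1]$, $j\in[1:K-D+1]$.

In a \emph{balanced $\{0,1\}$-linear scheme of length $T$}, the user sends each server a random $T\times KL$ matrix with entries in $\{0,1\}$, chosen independently of the messages.
Each row is a linear form in the symbols, and the server returns the $T$ values.
\emph{Correctness} requires that the queries and answers always determine the demanded messages.
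\emph{Privacy} requires that the distribution of each single query be the same for all demands.

The \emph{rate} is $DL/(NT)$.
Thus every returned symbol is charged, as in the derivation of $L_*$ in~\cite{PCBR}.
Our achievable rates remain achievable if answers are measured by their conditional entropy, which is at most $T$ in $q$-ary units.

Our goal is to determine the least length $T(L)$ of such a scheme at level $L$, and the least level $L_{\min}$ at which such a scheme has the optimal rate.

\section{Main Results}
With $g$ and $M$ as above, we have $g\geq2$ and $1\leq M\leq D$. Define
\begin{gather*}
\theta_h\coloneqq\sum_{i=1}^{h}N^{-i}=\frac{1-N^{-h}}{N-1},\\
\tau\coloneqq M\theta_g+(D-M)\theta_{g-1},\qquad
\Delta\coloneqq(3g)^6N^{g+2}.
\end{gather*}
In this notation, the optimal rate of~\cite[Theorem~1]{PCBR} is $R=D/(N\tau)$.
The lower bound of~\cite[Theorem~2]{PCBR} is the denominator of $\tau$ in lowest terms,
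\[
L_*=\frac{N^g}{\gcd(N^g,N^g\tau)}.
\]

\begin{theorem}\label{thm:rate}
For all $N$, $K$, $D$, and $L$, over every field,
\begin{equation}\label{eq:all}
\lceil\tau L\rceil\leq T(L)\leq\left\lceil\tau L+\frac{2g-1}{N-1}\right\rceil.
\end{equation}
If $ML\geq\Delta$, then
\begin{equation}\label{eq:exact}
T(L)=\lceil\tau L\rceil,
\end{equation}
so the maximum rate at level $L$ is $DL/(N\lceil\tau L\rceil)$.
\end{theorem}

The lower bound comes from the known rate converse.
The new content is achievability, which~\cite{PCBR} provides when $N^g\mid L$.

\begin{theorem}\label{thm:sub}
For all $N$, $K$, and $D$, over every field,
\begin{equation}\label{eq:sub}
L_*\leq L_{\min}\leq\min\left\{\frac{N^g}{\gcd(N,M)},\;
L_*\left\lceil\frac{\Delta}{ML_*}\right\rceil\right\}.
\end{equation}
In particular:
\begin{itemize}
\item[(i)] $L_{\min}=L_*$ whenever $ML_*\geq\Delta$;
\item[(ii)] $L_{\min}\leq(3g)^6N^2L_*$ whenever $D\mid K$;
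\item[(iii)] $L_{\min}=N^g$ if and only if $\gcd(N,M)=1$.
\end{itemize}
\end{theorem}

For $S\subseteq[1:K]$, consider the rank of the columns of a query that belong to the messages in $S$.
A linear scheme has \emph{fixed structure} if, for every $S$, this rank takes the same value $\rho(S)$ for all servers and all query realizations.

\begin{theorem}\label{thm:fixed}
A balanced linear scheme of rate $R$ with fixed structure has $L\geq N^{g-1}$, even if arbitrary coefficients in $\mathbb{F}_q$ are allowed.
\end{theorem}

\begin{remark}
Let $K=gD$, $N^g\mid D$, and $D\geq\Delta$.
Then $L_{\min}=1$, whereas the scheme of~\cite{PCBR} uses $L=N^g$.
The constructions of~\cite{PCBR,PSSR} prescribe the same number of sums on each message set at every server, and never repeat a subpacket within a query.
Then $\rho(S)$ is the number of sums that meet $S$, so Theorem~\ref{thm:fixed} applies.
Optimizing within that framework therefore cannot give Theorem~\ref{thm:sub}.
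\end{remark}

\begin{remark}
For $D>K/2$, the level $N^2$ is described as optimal in~\cite[Remark~2]{PCBR}.
By Theorem~\ref{thm:sub}(iii), this is so exactly when $\gcd(N,K-D)=1$.
\end{remark}

\begin{remark}
The threshold $\Delta$ is large, and we have not optimized it.
When $D\mid K$, rate $R$ already forces $ML\geq N^g$, so $\Delta$ exceeds a necessary size by a factor polynomial in $g$ and $N$.
We do not know whether~\eqref{eq:exact} holds for all $ML<\Delta$.
\end{remark}

\section{Converse Proofs}

\subsection{Lower Bounding the Answer Length}
By~\cite[Theorem~1]{PSSR}, as specialized in~\cite[Section~IV-A]{PCBR}, the conditional entropies of the $N$ answers, each given its query, sum to at least $DL/R=N\tau L$.
Each is at most $T$, so $T\geq\lceil\tau L\rceil$.
That converse does not use linearity, so nonlinear schemes of fixed length cannot improve on~\eqref{eq:exact}.
Rate $R$ means $T=\tau L$, which requires $L_*\mid L$.

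\subsection{Lower Bounding the Level for Fixed Structure}
Let $I\subseteq S\subseteq[1:K]$, with $I$ contained in some demand.
Stack the $N$ queries for that demand and keep the columns of $S$.
By correctness, the row space contains all unit vectors belonging to $I$.
Hence
\begin{equation}\label{eq:rank}
N\rho(S)\geq L|I|+\rho(S\setminus I).
\end{equation}
If $S$ is partitioned into intervals $I_1,I_2,\dots$ of size at most $D$, iteration gives
\begin{equation}\label{eq:chain}
\rho(S)\geq L\sum_i|I_i|N^{-i}.
\end{equation}

Put $\tau'=N\tau-D=D\theta_{g-2}+MN^{-(g-1)}$.
Since $\rho([1:K])\leq\tau L$, inequality~\eqref{eq:rank} shows that the complement of each demand has rank at most $\tau'L$.
Let $A=[D+1:K]$ and $A'=A\setminus\{D+1\}$.
The complements of $\mathrm{W}_1$ and $\mathrm{W}_2$ are $A$ and $A'\cup\{1\}$.

Apply~\eqref{eq:chain} to $A\cup\{1\}$, with $g-2$ intervals of size $D$ followed by intervals of sizes $M$ and $1$.
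This gives $\rho(A\cup\{1\})>\tau'L\geq\rho(A)$.
So some column of message $1$ is outside the span of the columns of $A$, and hence outside that of $A'$.
Therefore
\[
\rho(A')\leq\rho(A'\cup\{1\})-1\leq\tau'L-1.
\]
On the other hand,~\eqref{eq:chain} gives $\rho(A')\geq\tau'L-LN^{-(g-1)}$.
Thus $L\geq N^{g-1}$, proving Theorem~\ref{thm:fixed}.

\section{Achievability Proofs}
We assemble our schemes from \emph{procedures}.
A procedure of length $T$ takes a request and generates $N$ queries, each with exactly $T$ rows over $\{0,1\}$, such that the distribution of each query does not depend on the request.
Suppose several procedures are run with independent randomness, on requests that are functions of the demand.
Then the combined scheme is private, and the lengths add.

\subsection{Arrays and Building Blocks}
An \emph{$(h,w)$-array} is a table of distinct symbols with $h$ \emph{layers} and $w$ columns.
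For $k\in[1:h-1]$ and $j\in[0:w]$, the \emph{step} $(k,j)$ consists of the layer-$(k+1)$ entries of the first $j$ columns and the layer-$k$ entries of the other columns.
We also call the last layer the step $(h,0)$.
Thus layer $k+1$ has two names, $(k,w)$ and $(k+1,0)$.
Deleting columns turns a step into a step with the same $k$.

Write the $KL$ symbols in order, in layers of $DL$ symbols.
The first $m=ML$ columns form a $(g,m)$-array, the \emph{long array}.
The other $m'=(D-M)L$ columns form a $(g-1,m')$-array, the \emph{short array}.
These correspond to the sets $\mathrm{S}_1$ and $\mathrm{S}_2$ of~\cite{PCBR}.
Every demand is the union of a step of each array, and
\[
\tau L=m\theta_g+m'\theta_{g-1}.
\]

A \emph{group of size $p$} is a list of disjoint sets $P_1,\dots,P_h$ of $p$ symbols each, called its \emph{parts}.
We use two known procedures.
\begin{itemize}
\item \emph{Standard groups}~\cite{SJ}.
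Any one part of a group of size $N^h$ can be retrieved with length $N^h\theta_h$.
For $h=1$, each server simply returns one symbol.
\item \emph{Single rows}~\cite{CGKS,SRR}.
Any $N-1$ or fewer symbols can be retrieved with length $1$.
One server gets a uniform $\{0,1\}$-form.
Each other server gets the same form with the coefficient of at most one wanted symbol flipped.
\end{itemize}

Staggering the parts of a group keeps it usable at every offset.

\begin{lemma}\label{lem:stagger}
Let $p_1,\dots,p_r\leq U$ and $w=\sum_ip_i+(h-1)U$.
An $(h,w)$-array contains disjoint groups of sizes $p_1,\dots,p_r$, each with part $l$ in layer $l$, such that every step contains a part of every group.
After one such part per group is removed, $(h-1)U$ entries of the step remain.
\end{lemma}

\begin{proof}
Put part $l$ of group $i$ in columns $x_l+1,\dots,x_l+p_i$, where $x_l=(h-l)U+p_1+\dots+p_{i-1}$.
If $j\leq x_k$, the step $(k,j)$ contains part $k$.
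Otherwise $j>x_k\geq x_{k+1}+p_i$, and it contains part $k+1$.
The last claim holds because a step has $w$ entries.
\end{proof}

\subsection{Achievable Schemes for All Parameters}\label{sec:all}
Given an $(h,w)$-array, let $r=\max\{0,\lfloor w/N^h\rfloor-h+1\}$.
If $r>0$, place $r$ standard groups in its first $(r+h-1)N^h$ columns, using Lemma~\ref{lem:stagger} with $U=N^h$.
The groups retrieve all but $\eta=w-rN^h<hN^h$ entries of any step, and
\[
rN^h\theta_h+\frac{\eta}{N-1}
=w\theta_h+\frac{\eta N^{-h}}{N-1}
<w\theta_h+\frac{h}{N-1}.
\]
Do this for both arrays, and retrieve all leftover entries together by single rows.
This proves the upper bound in~\eqref{eq:all}.

For the first upper bound in~\eqref{eq:sub}, we use the PIR scheme of~\cite[Section~5]{SJlength}.
It retrieves one of $g$ messages of $N^{g-1}$ symbols with $N^g\theta_g$ sums in total.
On each set of $i$ messages, one distinguished server returns $\alpha_i$ sums and every other server returns $\beta_i$, where $(\alpha_1,\beta_1)=(1,0)$ and
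\[
\alpha_{i+1}=(N-1)\beta_i,\qquad\beta_{i+1}=\alpha_i+(N-2)\beta_i.
\]
Then $\alpha_i-\beta_i=(-1)^{i-1}$, so the distinguished server returns $\sum_{i\geq1}\binom{g}{i}(-1)^{i-1}=1$ extra symbol.

Let $L=N^g/\gcd(N,M)$.
As in~\cite{PCBR}, treat the residue classes of message indices modulo $D$ separately; a demand has one message in each.
Serve each of the $M$ classes of size $g$ by $N/\gcd(N,M)$ copies of this scheme.
The total number of copies is a multiple of $N$, so each server can be distinguished equally often.
Serve the classes of size $g-1$ by standard groups.
Every server then returns $\tau L$ symbols.

The rest of this section removes the additive loss in~\eqref{eq:all} when $ML\geq\Delta$.
The leftover entries will be carried inside the rows that retrieve other groups, at no loss in rate.

\subsection{Hosts and Riders}
From now on, for $h\geq2$, let
\[
\lambda=10h^2,\qquad U=\lambda(N-1)N^h.
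\]
A \emph{rider} consists of integers $0\leq t_1,\dots,t_h\leq s\leq4h$ and a random list $\zeta=(\zeta_1,\dots,\zeta_e)$ of $\{0,1\}$-forms, where $e$ is fixed and $e\leq t\coloneqq\sum_lt_l$.
A \emph{$k$-plan} assigns to each realization $\zeta$ a list $\zeta'$ and a set $V\subseteq[1:e]$, in such a way that $\zeta'$ has the same distribution as $\zeta$ and
\begin{equation}\label{eq:plan}
|V|\geq t_k,\qquad|V|+\rank\{\zeta_i'-\zeta_i\}_{i\in[1:e]}=s.
\end{equation}
Its \emph{output} consists of the values of $\zeta_i$ for $i\in V$ and the values of all differences $\zeta_i'-\zeta_i$.

\begin{lemma}\label{lem:host}
Take at most $N^h$ riders, and let $\sum$ denote summation over them.
Suppose that
\[
p\coloneqq U-\sum\bigl(s+(N-1)(t-e)\bigr)\geq U/N.
\]
Let $P_1,\dots,P_h$ be a group of size $p$ whose symbols occur in none of the riders' forms.
There is a procedure of length
\[
U\theta_h-\sum(t-e)
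\]
that, given any $k$ and any $k$-plan for each rider, retrieves $P_k$ and the outputs of all the plans.
\end{lemma}

We call this procedure a \emph{host}.
Its row counts start from those of~\cite{SJ}.
Indexing rows by $\mathbb{Z}_N^h$ and shifting one coordinate across the servers is an idea of~\cite{TSC}.
The deletions and the marked rows below are what allow a host to carry riders.

\begin{proof}
For $a\in\mathbb{Z}_N^h$, let $\sigma(a)=\{l:a_l\neq0\}$.
Let $\epsilon_l$ be the $l$th unit vector.
A row of \emph{pattern} $J\subseteq[1:h]$ has one \emph{slot} for each layer $l\in J$, to be filled with a symbol of $P_l$.
A \emph{marked} row also carries a form of a rider.
The row asks for the sum of its contents.

\emph{Query distribution.}
Give the riders distinct fixed offsets $o\in\mathbb{Z}_N^h$.
Draw $u\in\mathbb{Z}_N^h$ uniformly and the lists $\zeta$ independently, and let $b=u+o$ for each rider.
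\begin{enumerate}
\item Start with $\lambda$ rows of pattern $\sigma(a)$ for each $a\in\mathbb{Z}_N^h$.
\item For each rider and each $l$, delete $t_l$ rows of pattern $\sigma(b)\cup\{l\}$.
\item For each rider, add $e$ marked rows of pattern $\sigma(b)$, carrying $\zeta_1,\dots,\zeta_e$.
\item Independently for each $l$, fill the layer-$l$ slots by a uniformly random injection into $P_l$.
\item Discard the $\lambda$ unmarked rows of empty pattern, and order the other rows uniformly at random.
\end{enumerate}
The thread count below shows that the deletions are possible.
Each layer starts with $U/N\leq p$ slots, and operations 2 and 3 together do not increase this number, since $e\leq t$.
So the injections exist.
The number of rows sent is always $\lambda(N^h-1)-\sum(t-e)$, which is the stated length.

\emph{Joint construction of the queries.}
Fix $k$ and the plans, and index the servers by $\mathbb{Z}_N$.
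Server $n$ will get the rows that correspond to $u+n\epsilon_k$.
A \emph{thread} is a tuple of $N$ rows, one per server, whose patterns agree outside $k$.
A thread of \emph{address} $a$ has pattern $\sigma(a+n\epsilon_k)$ at server $n$.
It has a layer-$k$ slot at every server except $-a_k$.
Operation 1 is realized at all servers by $\lambda$ threads of each address.

For each rider, put $n_0=-b_k$, $n_1=n_0+1$, and $J=\sigma(b)\setminus\{k\}$, and proceed as follows.
\begin{itemize}
\item[(a)] For each $l\neq k$, delete $t_l$ threads of address $b$ if $b_l\neq0$, and of address $b+\epsilon_l$ otherwise.
This realizes operation 2 for $l$.
\item[(b)] Replace $t_k$ threads of address $b$ and $t_k$ threads of address $b-\epsilon_k$ by $t_k$ \emph{double threads}.
These have pattern $J$ at $n_0$ and $n_1$, and pattern $J\cup\{k\}$ elsewhere.
Each server loses exactly $t_k$ rows of pattern $J\cup\{k\}$.
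This realizes operation 2 for $l=k$.
\item[(c)] Add $e$ marked threads of address $b$.
The $i$th carries $\zeta_i'$ at server $n_1$ and $\zeta_i$ at all other servers.
\item[(d)] Give each $i\in V$ its own \emph{helper} thread, using the $t_k$ double threads and $|V|-t_k$ further unmarked threads of address $b$.
At server $n_0$, move $\zeta_i$ from marked thread $i$ to its helper.
Both rows have pattern $J$, so this server's collection of rows is unchanged.
\end{itemize}
Fix an address $a$.
For each $l\neq k$, only riders with $b\in\{a,a-\epsilon_l\}$ delete threads of address $a$ in (a), at most $4h$ each.
In (b) and (d), only riders with $b\in\{a,a+\epsilon_k\}$ use such threads, again at most $4h$ each.
So at least $\lambda-8h^2\geq4h$ of the original threads of each address are untouched.
Call these \emph{plain}.

For $l\neq k$, give each thread with layer-$l$ slots its own symbol of $P_l$, used at all servers.
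There are $\lambda N^h-\sum(t-e)$ threads.
A double thread has $N-2$ layer-$k$ slots and every other thread has $N-1$.
The total number of layer-$k$ slots is therefore $p+\sum(s-t_k)$.

For each rider, choose $B\subseteq[1:e]$ indexing a basis of the differences $\zeta_i'-\zeta_i$.
\emph{Reserve} the layer-$k$ slot at server $n_1$ in each marked thread $i\in B$ and in each helper that is not double.
By~\eqref{eq:plan}, this reserves $s-t_k$ slots per rider.
Fill the $p$ unreserved layer-$k$ slots bijectively with $P_k$.
Into each reserved slot, copy the layer-$k$ symbol that a plain thread of address $b-\epsilon_k$ has at server $n_0$, using a different plain thread each time.
This is possible because the riders have distinct $b$ and $s\leq4h$.
Since $n_0\neq n_1$, no symbol of the group occurs twice at one server.
Finally, relabel each $P_l$ by an independent uniform permutation, common to all servers, and apply operation 5.

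\emph{Correctness.}
Discarded rows have value zero.
Within a thread, the slots outside layer $k$ contribute the same sum $I$ at every server.
In a plain thread one row equals $I$, so the user learns its layer-$k$ symbols.
The contents of all reserved slots are now known.

In the helper of $i$, the row at $n_1$ is $I$, or $I$ plus a reserved symbol, and the row at $n_0$ is $I+\zeta_i$.
The user obtains $I$, the value of $\zeta_i$, and all layer-$k$ symbols of this thread.

In marked thread $i$, the row at $n_0$ is $I+\zeta_i$, once the known value of $\zeta_i$ is added back for $i\in V$.
Subtracting it gives the layer-$k$ symbols at servers other than $n_0$ and $n_1$.
At $n_1$ it gives a layer-$k$ symbol plus $\zeta_i'-\zeta_i$.
For $i\in B$ that symbol is known, so the user obtains a basis of the differences.
This gives all the differences, and then the remaining symbols of $P_k$.

\emph{Privacy.}
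Fix a server $n$.
The vector $u+n\epsilon_k$ is uniform.
Whether this server gets $\zeta$ or $\zeta'$ from a rider depends only on $u$.
Given $u$, its lists are therefore independent and have the prescribed distributions.
Given $u$ and all lists, its slots are filled injectively, and the relabeling makes the injections independent and uniform.
Its query thus has the distribution described first, which involves neither $k$ nor the plans.
\end{proof}

\subsection{A Rider for Arbitrary Offsets}
The next rider retrieves its own columns at any offset, and also one arbitrary wanted entry from an arbitrarily large set of other columns.

\begin{lemma}\label{lem:rider}
Consider an array with $h\geq2$ layers.
Suppose its columns are, from left to right, $2h-2$ consecutive pairs of columns, a column $y$, a nonempty set $Z$ of columns, and a column $y'$.
There is a rider on its entries, with $s=4h-1$ and $e=t$, that has the following property.
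For each step $(k,j)$ and each entry $z$ of the step in $Z$, there is a $k$-plan whose output determines $z$.
This output and the entries of the step in $Z$ together determine the whole step.
\end{lemma}

\begin{proof}
\emph{The forms.}
All choices below are independent.
Number the pairs from left to right, and let $x,x'$ be the entries of pair $i$ in layer $l$.
If $i\leq2(l-1)$, the pair is \emph{split} in this layer and contributes the two forms $x$ and $x'$.
Otherwise it contributes one form, uniform on $\{x,x',x+x'\}$.
Layer $l$ also contributes the two coordinates of
\begin{equation}\label{eq:block}
c\,y_l+c'y_l'+\sum_zd_z\,z,
\end{equation}
where $y_l,y_l'$ are the layer-$l$ entries of $y,y'$, and $z$ runs over the layer-$l$ entries of $Z$.
Here $(c,c')$ is a uniform ordered pair of distinct nonzero vectors in $\{0,1\}^2$, and each $d_z$ is uniform on $\{0,1\}^2$.
Note that $\det(c,c')=\pm1$.
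Let $t_l$ be the number of forms in layer $l$, so that
\[
t_l=(2h-2)+2l\leq s.
\]

\emph{The plan on the pairs.}
Suppose both wanted entries of a pair lie in one layer.
Put all forms of the pair in that layer into $V$.
If there is just one, also replace it in $\zeta'$ by its successor in a fixed cyclic order of $x,x',x+x'$.
Any two of these three forms determine $x$ and $x'$.

At most one pair has its wanted entries in different layers.
Treat these two entries separately.
Let $x$ be one of them, and let $x'$ be the other entry of the pair in the layer of $x$.
If $x$ itself is a form of the list, put it into $V$.
Otherwise the form is $x'$ or $x+x'$; replace it by the other of these two, so that the difference is $\pm x$.

In all cases, a pair adds exactly $2$ to the sum of $|V|$ and the rank in~\eqref{eq:plan}, and its wanted entries are determined.

\emph{The plan on~\eqref{eq:block}.}
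Suppose first that the wanted entries of $y$ and $y'$ lie in one layer.
Then so do all wanted entries of $Z$.
Put both forms~\eqref{eq:block} of that layer into $V$, and flip the first coordinate of $d_z$.
The difference gives $z$.
Once the wanted entries of $Z$ are known, the two values give those of $y$ and $y'$.

Otherwise the wanted entries are $y_{k+1}$ and $y_k'$.
Let $\oplus$ denote addition modulo $2$.
In layer $k+1$, replace $c$ by $c\oplus c'$.
In layer $k$, replace $c'$ by $c\oplus c'$.
The two differences in layer $k+1$ are now multiples of $y_{k+1}$, not both zero, and likewise in layer $k$ with $y_k'$.
In the layer of $z$, take the first coordinate with a nonzero difference, and flip the \emph{other} coordinate of $d_z$.
The differences then span exactly $y_{k+1}$, $y_k'$, and $z$.

Either case adds $3$ to the sum in~\eqref{eq:plan}, for a total of $2(2h-2)+3=s$.
Forms not mentioned are unchanged.
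Each replacement permutes a set of equally likely choices, so $\zeta'$ has the distribution of $\zeta$.

\emph{The condition $|V|\geq t_k$.}
If the wanted entry of $y$ is in layer $k+1$, then all pairs are wanted in that layer.
They put $(2h-2)+2k=t_k$ forms into $V$.

Otherwise, both forms~\eqref{eq:block} of layer $k$ are in $V$.
Compare what each pair puts into $V$ with its number of forms in layer $k$.
A pair wanted in a single layer has no shortfall, since a pair split in layer $k$ is also split in layer $k+1$.
Suppose pair $i$ is wanted in two layers.
It puts in two forms if $i\leq2(k-1)$, and at least one if $i\leq2k$, so again there is no shortfall.
If $i>2k$, it falls short by at most one.
But then pair $2k$ is wanted in layer $k+1$, where it has two forms against one in layer $k$.
Hence $|V|\geq t_k$.
\end{proof}

\subsection{Achievable Scheme for a Wide Array}
We now use two families of hosts.
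The riders of each family retrieve the entries left over by staggering the groups of the other family.
Put $\Gamma_h=200h^5N^{h+2}$.

\begin{lemma}\label{lem:array}
Let $h\geq2$ and $p_1,\dots,p_r\leq U$, where $r\geq0$.
Suppose $w_0=w-\sum_ip_i$ is a multiple of $N^h$ and $w_0\geq\Gamma_h$.
Then an $(h,w)$-array has \emph{guest} groups of sizes $p_1,\dots,p_r$ and a procedure of length $w_0\theta_h$ with the following property.
Any requested step is determined by the answers together with one part of each guest group, and the choice of these parts depends only on the step.
\end{lemma}

\begin{proof}
Let $C=(h-1)U/N^h$.
Then $2CU\leq\Gamma_h$.
We use $C$ \emph{left} hosts and $C$ \emph{right} hosts, each with $N^h$ riders for which $s=4h-1$ and $e=t$.
Each side thus has $(h-1)U$ riders.
Each host has length $U\theta_h$ and a group of size
\[
p=U-(4h-1)N^h\geq U/2.
\]

\emph{Layout.}
Divide the columns into a left side and a right side.
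The left side begins with the pair columns and the column $y$ of each left rider.
It continues with a zone $Z_1$ and ends with the columns $y'$ of the left riders.
Each left rider is given by Lemma~\ref{lem:rider}, with $4h-2$ columns of its own and $Z=Z_1$.
The right side, with zone $Z_2$, and its riders are defined in the same way after reversing the order of both the columns and the layers.
This reversal takes steps to steps.

Apply Lemma~\ref{lem:stagger} to each zone, which fixes its width.
Zone $Z_1$ holds the groups of the right hosts.
Zone $Z_2$ holds the groups of the left hosts, the guests, and $(w_0-2CU)/N^h$ standard groups.
The group of each host is then disjoint from the forms of its own riders.
On each side, the riders' own columns, the $C$ host groups, and the $(h-1)U$ extra columns from Lemma~\ref{lem:stagger} account for
\[
(4h-2)CN^h+Cp+CN^h=CU
\]
columns.
So the total width is $w$.
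The hosts and standard groups have total length $w_0\theta_h$.

\emph{Choice of plans.}
Write the requested step as $(k,j)$ with $k<h$.
For each group, select a part contained in the step; it is part $k$ or part $k+1$.
Exactly $(h-1)U$ wanted entries remain in each zone.
Assign one of them, as its entry $z$, to each rider of that side.

Left riders always have $k$-plans, by Lemma~\ref{lem:rider}.
Suppose part $k+1$ is selected for a left host.
That part lies on the right side, so the step coincides with layer $k+1$ on the whole left side.
There it is also the step $(k+1,0)$, and the left riders have $(k+1)$-plans.

By the reversal, right riders always have $(k+1)$-plans.
If part $k$ is selected for a right host, that part lies on the left side.
The step then coincides with layer $k$ on the whole right side, and the right riders have $k$-plans.
Hence Lemma~\ref{lem:host} applies to every host with its selected part.

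\emph{Recovery.}
Each host yields its selected part and the entries $z$ of its riders, from its own answers alone.
With the standard groups and the guests, this gives all wanted entries in both zones.
Lemma~\ref{lem:rider} then gives the wanted entries in all other columns.
\end{proof}

\subsection{Proof of Achievable Rate}
Assume $ML\geq\Delta$, and put $T_0=\lceil\tau L\rceil$.
We build a scheme of length $T_0$.
Below, $U$ is taken for $h=g$.

\emph{Rounding.}
Let $\delta=(N-1)N^g(T_0-\tau L)$.
Since $N^g\tau$ is an integer, $\delta$ is a multiple of $N-1$, and $0\leq\delta<N^{g+1}$.
Serve $\delta$ columns of the long array by single rows.
Their length is
\begin{equation}\label{eq:round}
\frac{\delta}{N-1}=\delta\theta_g+T_0-\tau L.
\end{equation}

\emph{The short array.}
If $m'<\Gamma_{g-1}$, let $v=m'$.
Otherwise, let $v$ be the remainder of $m'$ modulo $N^{g-1}$, so that $m'-v\geq\Gamma_{g-1}$.
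In the latter case, serve $m'-v$ short columns with length $(m'-v)\theta_{g-1}$.
Use Lemma~\ref{lem:array} without guests if $g\geq3$, and standard groups if $g=2$.
In both cases, $v\leq200g^5N^{g+1}$ short columns remain.

A set of $s\leq4g$ short columns defines a rider for $h=g$.
Its forms are the $e=(g-1)s$ entries of these columns, and $t_1=\dots=t_g=s$.
Taking $\zeta'=\zeta$ and letting $V$ index the $s$ wanted entries gives a $k$-plan for every $k$.
Distribute the $v$ columns among at most $50g^4N$ hosts, with $v_i\leq4gN^g$ columns at host $i$.
Since $t-e=s$ for each rider, host $i$ has a group of size $p_i=U-Nv_i$.
We have $p_i\geq U/N$, because
\[
U(1-1/N)\geq\tfrac52g^2N^{g+1}\geq Nv_i.
\]
As $N\theta_g=1+\theta_{g-1}$, the length of this host is
\begin{equation}\label{eq:short}
U\theta_g-v_i=p_i\theta_g+v_i\theta_{g-1}.
\end{equation}

\emph{The long array.}
We use the groups of these hosts as guests in the remaining $m-\delta$ long columns.
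Let $w_0=m-\delta-\sum_ip_i$.
Since $\sum_ip_i\leq500g^6N^{g+2}$ and $m\geq729g^6N^{g+2}$, we have $w_0\geq\Gamma_g$.
By~\eqref{eq:round} and~\eqref{eq:short}, the procedures chosen so far have total length $T_0-w_0\theta_g$.
Hence $w_0\theta_g$ is an integer.
Since $N^g\theta_g\equiv1\pmod N$, it follows that $N^g\mid w_0$.

Lemma~\ref{lem:array} now supplies a procedure of length $w_0\theta_g$.
Whichever part of a guest it needs is retrieved by the host of that guest, whose riders have $k$-plans for all $k$.
The combined scheme recovers the demand and has length $T_0$.
It is private because its procedures are run independently.
This proves~\eqref{eq:exact} and completes the proof of Theorem~\ref{thm:rate}.

\subsection{Proof of Achievable Subpacketization Level}
For $L=L_*\lceil\Delta/(ML_*)\rceil$, the number $\tau L$ is an integer and $ML\geq\Delta$.
So~\eqref{eq:exact} gives rate $R$.
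With Section~\ref{sec:all}, this proves~\eqref{eq:sub}, and (i) follows.
If $D\mid K$, then $M=D$ and $L_*=N^g/\gcd(N^g,D)$, so $ML_*\geq N^g$, which gives (ii).
Finally, $N^g\tau\equiv M\pmod N$, so $L_*=N^g$ when $\gcd(N,M)=1$.
Together with~\eqref{eq:sub}, this gives (iii).

\section{An Illustrative Example}
Random supports can help far below the threshold $\Delta$, as the following separately designed scheme shows.
Let $N=2$, $K=5$, and $D=3$.
Then $g=2$, $\tau=2$, $R=3/4$, and $L_*=1$.
Let the messages be single symbols $a,b,c,d,e$.

The user draws a uniform type in $[1:4]$ and four independent uniform bits $\alpha,\beta,\gamma,\delta$.
Server~1 gets the corresponding query in Table~\ref{tab:types}.
Server~2 gets the query whose type and bits are obtained by the rule in Table~\ref{tab:pairs}.

\begin{table}[t]
\centering
\caption{The four query types}
\label{tab:types}
\renewcommand{\arraystretch}{1.15}
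\begin{tabular}{|c|c|c|}
\hline
Type & First row & Second row\\
\hline\hline
1 & $a+\alpha b+\beta d+e$ & $c$\\
2 & $a+\alpha b+\gamma c$ & $\delta c+d$\\
3 & $b+\gamma c$ & $\delta c+\beta d+e$\\
4 & $b+\gamma c$ & $\delta c+d$\\
\hline
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Type sent to Server~2, and the bits that are flipped}
\label{tab:pairs}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c|c|}
\hline
Type at Server~1 & $\mathrm{W}_1$ & $\mathrm{W}_2$ & $\mathrm{W}_3$\\
\hline\hline
1 & 3 & 4 & 2\\
2 & 4; $\delta$ & 2; $\alpha,\delta$ & 1\\
3 & 1 & 3; $\beta,\gamma$ & 4; $\gamma$\\
4 & 2; $\delta$ & 1 & 3; $\gamma$\\
\hline
\end{tabular}
\end{table}

For $\mathrm{W}_1$, types 1 and 3 reveal $c$, $b$, $\beta d+e$, and $a$, in that order.
For types 2 and 4, the second rows differ by $\pm c$, and the first rows then give $b$ and $a$.
For $\mathrm{W}_2$, types 1 and 4 give $c$, $b$, and $d$.
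Two queries of type 2 give $b$ and $c$ by subtraction, and then $d$.
Two queries of type 3 give $c$ and $d$, and then $b$.
For $\mathrm{W}_3$, types 1 and 2 reveal $c$, $d$, $a+\alpha b$, and $e$, while types 3 and 4 reveal $c$, $d$, and $e$.

For each demand, Table~\ref{tab:pairs} permutes the $64$ equally likely choices, so neither server learns anything about the demand.
The user obtains three symbols from four, and thus achieves rate $3/4$ with $L=1$.
The scheme of~\cite{PCBR} uses $L=4$ here, and by Theorem~\ref{thm:fixed} every rate-optimal scheme with fixed structure needs $L\geq2$.

\begin{thebibliography}{11}

\bibitem{PCBR}
M.~Issa and A.~Heidarzadeh, ``Private contiguous-block retrieval,'' arXiv:2605.05169, 2026.

\bibitem{PSSR}
M.~Issa and A.~Heidarzadeh, ``Private structured-subset retrieval,'' arXiv:2605.05160, 2026.

\bibitem{CGKS}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.

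\bibitem{SJ}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{SJlength}
H.~Sun and S.~A. Jafar, ``Optimal download cost of private information retrieval for arbitrary message length,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~12, no.~12, 2017; arXiv:1610.03048.

\bibitem{TSC}
C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019.

\bibitem{WHS22}
N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``Multi-message private information retrieval: A scalar linear solution,'' arXiv:2208.13237, 2022.

\bibitem{WHS25}
N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``A low-complexity scheme for multi-message private information retrieval,'' arXiv:2502.14054, 2025.

\bibitem{BU}
K.~Banawan and S.~Ulukus, ``Multi-message private information retrieval: Capacity results and near-optimal schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, 2018.

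\bibitem{H26}
A.~Heidarzadeh, ``On the subpacketization level of the Banawan-Ulukus multi-message PIR scheme,'' arXiv:2602.09417, 2026.

\bibitem{SRR}
N.~B. Shah, K.~V. Rashmi, and K.~Ramchandran, ``One extra bit of download ensures perfectly private information retrieval,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.

\end{thebibliography}

\end{document}
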